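# Complete Synthesis of Strict Reset Controllers for Polynomial Delay Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reset controller enforces a specification on a hybrid system by selecting the initial histories and the histories installed at discrete transitions. For delay hybrid systems, Su et al. gave a synthesis method whose completeness is conditional on having exact reach-avoid sets. We remove this condition for polynomial dynamics with compact semialgebraic domains, rational delays of any size, and effectively presented initial and reset constraints. Our procedure is built on semidefinite programs. It succeeds if and only if a *strict* controller exists, that is, one that works with the interiors of the safe, target and guard sets. In the limit it admits every initial history that some strict controller admits. The key step is a converse theorem. For a fixed horizon and a fixed bound on the histories, one polynomial in the current state and $O(1/\varepsilon)$ moments of the history certifies all continuous histories with reach-avoid margin $\varepsilon$. The order $1/\varepsilon$ is optimal among linear measurements of the history. Without strictness, no algorithm is both sound and complete.

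## 1 Introduction

Hybrid systems describe physical processes that are supervised by discrete logic. When sensing or communication takes time, the dynamics in each mode become a delay differential equation (DDE), and one obtains a delay hybrid system [2]. Such a system can be steered through its feedback laws, its switching conditions or its resets. The last option is particularly useful under delay, because overwriting the stored history at a switch changes all later behavior in the new mode.

Reset controller synthesis was studied without delay in [3], and with delay by Su et al. [1], which is the work closest to ours. They approximate the reach-avoid set of each mode from inside by a reach-avoid barrier functional (RABF), and then prune a finite graph. Their correctness theorem asserts completeness only if the reach-avoid sets can be calculated explicitly. These sets lie in an infinite-dimensional space. Moreover, the RABFs of [1] can fail on a scalar linear system, whatever template is used (Example 2).

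Other barrier methods for DDEs [4, 5, 6] also give sufficient conditions. The semidefinite hierarchy of [7] for peak estimation converges to a measure relaxation, whose exactness is posed there as a conjecture. Converse reach-avoid theorems are available for ordinary differential equations [8] and, recently, for finite-dimensional stochastic systems [9, 10]. Under delay, completeness of polynomial certificates is known for the stability of linear systems [11, 12]. We know of no complete hierarchy for reach-avoid analysis of nonlinear DDEs. One obstacle is that bounded sets of continuous histories are not compact. Another is that finitely many integrals of a history do not determine the delayed state.

In this paper, we adjoin moments of the history to the state and treat the delayed term as a free input. Moment augmentation is familiar from linear stability analysis [13]. Our main observation is that the classical inequalities satisfied by the moments of a bounded function force the free input to track the true delayed term. The integrated error is $O(1/N)$ at moment order $N$. This reduces the converse problem to finite dimension. We then replace graph pruning by a backward iteration over ranked exit sets.

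Our contributions, for the polynomial systems of Assumption 1, are the following.

- We give a hierarchy of semidefinite programs (SDPs) that is sound at every level. Its near-optimal solutions exhaust the strict reach-avoid set of a DDE. For a fixed horizon, $O(1/\varepsilon)$ moments cover all histories with margin $\varepsilon$ (Theorems 1–3).
- We give a synthesis procedure that needs no oracle and is sound, complete and asymptotically maximal for strict controllers (Theorem 4). It also allows state-dependent constraints on the resets.
- We prove that order $1/\varepsilon$ linear measurements are necessary (Theorem 5), and that strictness cannot be dropped (Theorem 6).

**Organization.** Sect. 2 fixes the model and the problem. Sect. 3 treats reach-avoid analysis for one DDE. Sect. 4 constructs the exit sets, and Sect. 5 derives the controller and proves the main theorem. Sect. 6 contains the two impossibility results, and Sect. 7 concludes.

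## 2 Preliminaries and Problem Formulation

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and for the induced supremum norm on histories, and $|\cdot|_\infty$ for the maximum norm. The distance to the empty set is $+\infty$. Vector fields and semialgebraic sets are given by polynomials with real algebraic coefficients, and delays are positive rationals. We fix a closed ball $D_0\subset\mathbb R^n$ of integer radius about the origin. The concentric ball whose radius is larger by one is $D$.

We use three standard facts [14]:

- The first-order theory of the reals admits effective quantifier elimination.
- Compact semialgebraic sets admit semialgebraic triangulations.
- Every closed semialgebraic set is a finite union of sets of the form $\{g_1\ge0,\dots,g_l\ge0\}$.

### 2.1 Delay Differential Equation

Consider
$$\dot x(t)=f(x(t),x(t-\tau)),\tag{1}$$
with $f$ polynomial. Collecting and scaling the monomials in the second argument, we write
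$$f(x,y)=F(x)\,m(y),\qquad m:\mathbb R^n\to\mathbb R^M,\qquad |m|_\infty\le1\text{ on }D,$$
where $F$ and $m$ are polynomial. Histories belong to $\mathcal C=C([-\tau,0],D_0)$. The maximal solution with history $\phi$ is $x^\phi$, and $x^\phi_t(\theta)=x^\phi(t+\theta)$. A solution can be continued as long as it remains bounded.

### 2.2 Delay Hybrid Automata

**Definition 1 (Delay Hybrid Automaton [1, 2]).** A delay hybrid automaton (dHA) has finitely many modes and edges. A mode $q$ has a DDE (1) with data $(f_q,\tau_q)$ and history space $\mathcal C_q$, a domain $\mathit{Dom}(q)\subset\mathbb R^n$, and a set $\mathit{Init}(q)\subseteq\mathcal C_q$. An edge $e=(q,q')$ has a guard $G(e)\subseteq\mathbb R^n$ and a reset map $x\mapsto R(e,x)\subseteq\mathcal C_{q'}$. Every initial or reset history $\phi$ for a mode $q$ satisfies $\phi(0)\in \mathit{Dom}(q)$.

The durations of transitions do not affect the sequence of visited states, so we omit them.

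**Definition 2 (Execution).** An execution from $(q,\phi)$ follows $x^\phi$ on an interval $[0,t]$ or $[0,\infty)$ on which $x^\phi$ stays in $\mathit{Dom}(q)$. In the first case it either stops or jumps. A jump uses an edge $e=(q,q')$ with $x^\phi(t)\in G(e)$, and the execution continues from $(q',\psi)$ for some $\psi\in R(e,x^\phi(t))$. An execution is *maximal* if it is not a proper prefix of another one.

As in [1], a jump is optional while the flow can continue, and an empty reset set disables it. Every execution extends to a maximal one.

### 2.3 Problem Formulation

Each mode has a safe set $\mathcal S_q$ and a target set $\mathcal T_q\subseteq\mathcal S_q$.

> **Reset Controller Synthesis.** Find $\mathit{Init}^r\subseteq \mathit{Init}$, nonempty in some mode, and $R^r\subseteq R$, such that every maximal execution from $\mathit{Init}^r$ under $R^r$ reaches the target and is safe until then.

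Let $\mathcal S_q^\circ$, $\mathcal T_q^\circ$ and $G(e)^\circ$, for $e$ leaving $q$, denote the interiors relative to $\mathit{Dom}(q)$ of the intersections of these sets with $\mathit{Dom}(q)$.

**Definition 3 (Strict Solution).** The pair $(q,\phi)$ is *strictly winning* under $R^r$ if every maximal execution from it has a finite prefix with the following properties. The prefix ends in a state $(p,x)$ with $x\in\mathcal T_p^\circ$, and each of its states $(p,x)$ with $x\notin\mathcal T_p^\circ$ satisfies:

- (S1) $x\in\mathcal S_p^\circ$;
- (S2) if $x\in\partial \mathit{Dom}(p)$, then $x\in G(e)^\circ$ and $R^r(e,x)\neq\emptyset$ for some edge $e$ leaving $p$.

A solution is *strict* if all its initial pairs are strictly winning.

The definition requires no uniform margin, no transversality, and no bound on the time or on the number of jumps. If $\mathcal S_p=\mathit{Dom}(p)$, then (S1) holds automatically.

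An algorithm needs some form of access to $\mathit{Init}$ and $R$. A *tube* is an open ball in $C([-\tau,0],\mathbb R^n)$ with rational radius at most one, centered at a piecewise linear path with rational nodes.

**Assumption 1.**

(a) The vector fields are polynomial. The sets $\mathit{Dom}(q)\subseteq D_0$, $\mathcal S_q$, $\mathcal T_q$ and $G(e)$ are closed and semialgebraic.

(b) For each edge $e$, a given algorithm lists pairs $(U,\mathcal V)$, with $U$ open semialgebraic and $\mathcal V$ a tube, such that $R(e,x)\cap\mathcal V\ne\emptyset$ for all $x\in U$. Whenever $\phi\in R(e,x)$, it lists pairs with $x\in U$, $\phi\in\mathcal V$ and arbitrarily small radius. Each $\mathit{Init}(q)$ is presented in the same way, without $U$.

**Remark 1.** The resets in [1] are chosen freely from $C([-\tau,0],A)$, where $A=\mathit{Dom}(q')\cap\mathcal S_{q'}$. Such a set satisfies (b) for every compact semialgebraic $A$. Indeed, continuous semialgebraic paths in $A$ are dense in it, by triangulation. They can be enumerated, and their membership in a tube is decidable.

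Part (b) also covers resets that rewrite the memory but preserve the physical state, namely $R(e,x)=\{\phi\in C([-\tau,0],O):\phi(0)=x\}$ with $O\subseteq\mathit{Dom}(q')$ open and semialgebraic. Here one lists the tubes, with center $\psi$ and radius $\rho$, for which the $\rho$-neighborhood of the range of $\psi$ lies in $O$. The set $U$ is the open $\rho$-ball about $\psi(0)$.

**Example 1.** Take one mode, no edges, $\dot x(t)=x(t-1)$, $\mathit{Dom}=\mathcal S=[-3,3]$ and $\mathcal T=[1,2]$. Let $\mathit{Init}=\{\phi\}$ with $\phi(\theta)=\theta+\frac12$. Then $x^\phi(t)=\frac12+\frac12t(t-1)$ on $[0,1]$, and $\dot x^\phi\ge\frac38$ afterwards. Hence a strict solution exists.

## 3 Reach-avoid Analysis for DDE

Let $B\subseteq X\subseteq D_0$ be compact semialgebraic sets. A trajectory has to leave $X$ without touching $B$, so we define the *strict reach-avoid set*
$$\mathcal{RA}(X,B)=\{\phi\in\mathcal C:\ \exists t\ge0,\ x^\phi(t)\notin X,\ x^\phi([0,t])\cap B=\emptyset\}.$$
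For a compact safe set $\mathcal S$ and a target $\mathcal T$, take $X=\overline{\mathcal S\setminus\mathcal T}$ and $B=X\cap\partial\mathcal S$. Every $\phi\in\mathcal{RA}(X,B)$ with $\phi(0)\in\mathcal S$ then reaches $\mathcal T$ without leaving $\mathcal S$.

For $0<\varepsilon\le1$ and $T>0$, let $\mathcal{RA}^{\varepsilon,T}$ consist of those $\phi\in\mathcal C$ for which some $t\in[0,T]$ satisfies
$$\operatorname{dist}(x^\phi(t),X)\ge\varepsilon,\qquad \operatorname{dist}(x^\phi(r),B)\ge\varepsilon\quad\text{for all }r\in[0,t].$$
The union of these sets is $\mathcal{RA}(X,B)$. In general they are not compact.

> **Exhaustive Inner Approximation.** Compute subsets of $\mathcal{RA}(X,B)$ that eventually contain any given $\mathcal{RA}^{\varepsilon,T}$.

**Example 2.** An RABF in the sense of [1] satisfies $\frac{d}{dt}H(x_t)\le0$ and $H(x_t)\ge\frac{d}{dt}w(x(t))$ while $x_t$ takes values in $\overline{\mathcal S\setminus\mathcal T}$. Here $w$ is a function of the current state. In Example 1 we have $x^\phi(1)=x^\phi(0)$, so
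$$0=w(x^\phi(1))-w(x^\phi(0))\le\int_0^1H(x_t^\phi)\,dt\le H(\phi).$$
Thus no such functional is negative at $\phi$, and synthesis based on these functionals fails on this instance.

### 3.1 Moment Reach-Avoid Barrier Functional

Fix $N\ge1$ and put
$$z_k(\phi)=\int_{-\tau}^0\theta^k\,m(\phi(\theta))\,d\theta,\qquad \Phi(\phi)=(\phi(0),z_0(\phi),\dots,z_{2N}(\phi)).$$
For $g(\theta)=\sum_{k\le2N}g_k\theta^k$ and $z=(z_0,\dots,z_{2N})$, let $\langle g,z\rangle=\sum_kg_kz_k\in\mathbb R^M$. Define
$$Z=\Big\{z:\ |\langle p^2,z\rangle|_\infty\le\int_{-\tau}^0p^2\,d\theta\ \text{ for all polynomials $p$ with }\deg p\le N\Big\}.$$

These are classical necessary conditions for the moments of a bounded function [15]. They say that each of the $M$ Hankel matrices formed from $z$ lies between $-\mathsf G$ and $\mathsf G$, where $\mathsf G$ is the positive definite Gram matrix of $1,\theta,\dots,\theta^N$. Hence $Z$ is compact, convex and semialgebraic, and has $0$ in its interior. It contains the moments of every history with values in $D$.

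The *lifted system* $\dot\xi=a(\xi,v)$ has state $\xi=(x,z)$ and measurable input $v\in[-1,1]^M$. It is defined by
$$\dot x=F(x)v,\qquad \langle g,\dot z\rangle=g(0)m(x)-g(-\tau)v-\langle g',z\rangle\quad(\deg g\le2N).\tag{2}$$
The map $a$ is polynomial. Differentiating $\int_{t-\tau}^tg(r-t)m(x^\phi(r))\,dr$ shows that $\Phi(x_t^\phi)$ solves (2) with $v(t)=m(x^\phi(t-\tau))$.

**Definition 4 (Moment RABF).** A *moment RABF of order $N$* is a functional $H=h\circ\Phi$, with $h$ of class $C^1$, such that
$$\nabla h\cdot a\le h\quad\text{on }X\times Z\times[-1,1]^M,\tag{3a}$$
$$h\ge0\quad\text{on }B\times Z.\tag{3b}$$

These are the exponential barrier inequalities used for ordinary differential equations in [16], and also mentioned in [1]. Here they are imposed on (2). Condition (3a) drives a negative value of $H$ towards $-\infty$, and (3b) keeps the trajectory away from $B$ in the meantime.

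**Theorem 1.** *If $H$ is a moment RABF, then $\{\phi\in\mathcal C:H(\phi)<0\}\subseteq\mathcal{RA}(X,B)$.*

*Proof.* Let $H(\phi)<0$. If $\phi(0)\notin X$, take $t=0$. Otherwise let $t_0=\inf\{t\ge0:x^\phi(t)\notin X\}$. Up to time $t_0$ we have $\Phi(x^\phi_t)\in X\times Z$, so (3a) gives $H(x_t^\phi)\le \mathrm e^tH(\phi)<0$. Since $h$ is bounded on $X\times Z$, the time $t_0$ is finite. By (3b), $x^\phi([0,t_0])$ misses the closed set $B$. So does a slightly longer piece of the trajectory, and that piece contains a point outside $X$. ∎

The converse holds uniformly over the histories with a given margin and horizon.

**Theorem 2.** *For each $T>0$ there is a constant $\Gamma_T$, depending only on $T$, $\tau$, $F$, $m$ and $D$, with the following property. If $0<\varepsilon\le1$ and $N\ge\Gamma_T/\varepsilon$, then there are a moment RABF $H=h\circ\Phi$ of order $N$, with $h$ polynomial, and a number $\gamma_0>0$ such that $H\le-\gamma_0$ on $\mathcal{RA}^{\varepsilon,T}$.*

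The proof uses three lemmas. The first is Jackson's classical kernel construction, applied to a step function.

**Lemma 1.** *For $\ell>0$ and $N\ge1$ there is a polynomial $p$ of degree at most $N$ with $0\le p\le1$ on $[-\ell,\ell]$ and*
$$\int_{-\ell}^0(1-p)+\int_0^\ell p\le\frac{50\,\ell}{N}.$$

*Proof.* Let $k$ be the largest odd integer with $4k-3\le N$. Then $N\le4k+4\le8k$. Let $\chi_k$ be the Chebyshev polynomial of degree $k$, so that $|\chi_k(\sin\alpha)|=|\sin k\alpha|$.

The function $\mathsf k(s)=(\chi_k(s)/s)^4$ is an even polynomial of degree $4k-4$. It satisfies $\mathsf k(s)\le\min(k^4,s^{-4})$ on $[-1,1]$, and $\mathsf k(s)\ge(2k/\pi)^4$ for $|s|\le1/k$. Therefore
$$\int_{-1}^1|s|\,\mathsf k\le2k^2,\qquad\int_{-1}^1\mathsf k\ge2k^3(2/\pi)^4.$$
Put $p(s)=\int_{s/\ell}^1\mathsf k\big/\int_{-1}^1\mathsf k$. By Fubini's theorem, the quantity to be bounded equals $\ell\int|s|\mathsf k/\int\mathsf k$. This is at most $(\pi/2)^4\ell/k\le50\,\ell/N$. ∎

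The second lemma is the central estimate. The input in (2) is unrelated to the past of $x$. Nevertheless, a bound on $z$ forces $x$ to follow the DDE.

**Lemma 2.** *For each $T>0$ there is a constant $\Gamma_T$, depending only on $T,\tau,F,m,D$, with the following property. Let $\phi\in\mathcal C$ and $t_1\le T$. Let $(x,z)$ solve (2) from $\Phi(\phi)$ with any input. If $z(t)\in2Z$ and $x(t),x^\phi(t)\in D$ on $[0,t_1]$, then*
$$\|x(t)-x^\phi(t)\|\le\frac{\Gamma_T}{2N}\qquad\text{on }[0,t_1].$$

*Proof.* Extend $x$ to $[-\tau,0]$ by $\phi$, and put
$$u=m\circ x,\qquad\Delta(r)=u(r-\tau)-v(r),\qquad I(t)=\int_0^t\Delta(r)\,dr.$$
Then $|u|_\infty\le1$ and $|\Delta|_\infty\le2$.

For any polynomial $P$ of degree at most $2N$, equation (2) gives
$$\frac{d}{dr}\langle P(r+\cdot),z(r)\rangle=P(r)u(r)-P(r-\tau)v(r),$$
because the two terms containing $P'$ cancel. We integrate and use $\langle P,z(0)\rangle=\int_{-\tau}^0Pu$. This yields
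$$\int_0^tP(r-\tau)\Delta(r)\,dr=\langle P(t+\cdot),z(t)\rangle-\int_{t-\tau}^tP(r)u(r)\,dr.\tag{4}$$

Fix $t\le t_1$. Take $p$ from Lemma 1 with $\ell=T+\tau$, and let $P(r)=p(r-t+\tau)^2$. The polynomial $P(t+\cdot)$ is a square and $z(t)\in2Z$. Hence the right side of (4) has maximum norm at most $3\int_0^\tau p^2\le3\int_0^\ell p$. The left side differs from $I(t)$ by at most $2\int_{-t}^0(1-p^2)\le4\int_{-\ell}^0(1-p)$. Thus
$$|I(t)|_\infty\le\frac{200\,(T+\tau)}{N}.\tag{5}$$

Now $\dot x(r)=f(x(r),x(r-\tau))-F(x(r))\Delta(r)$, and integration by parts gives
$$\int_0^tF(x)\Delta\,dr=F(x(t))I(t)-\int_0^t\Big(\frac{d}{dr}F(x(r))\Big)I(r)\,dr.$$
Since $x\in D$ and $\dot x=F(x)v$, the norm of this expression is at most $C(1+T)\sup|I|_\infty$, where $C$ depends only on $F$ and $D$.

Let $L$ be a Lipschitz constant of $f$ on $D\times D$ in each argument. Then $\omega(t)=\max_{-\tau\le r\le t}\|x(r)-x^\phi(r)\|$ satisfies
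$$\omega(t)\le\frac{200\,C(1+T)(T+\tau)}{N}+2L\int_0^t\omega(r)\,dr.$$
Grönwall's inequality proves the claim with $\Gamma_T=400\,C(1+T)(T+\tau)\mathrm e^{2LT}$. ∎

The third lemma is finite-dimensional. It follows the usual route of converse Lyapunov theory, in which a value function is smoothed [17].

**Lemma 3.** *Let $K'\subseteq K$ be compact subsets of the state space of (2), let $K_0$ be a bounded subset, and let $T>0$ and $0<\eta\le1$. Suppose that whenever a solution from $K_0$ satisfies $\operatorname{dist}(\xi(r),K)\le\eta$ on $[0,t]$ with $t\le T$, we have*
$$t<T\qquad\text{and}\qquad\operatorname{dist}(\xi(t),K')\ge\eta.$$
*Then there are a polynomial $h$ and $\gamma_0>0$ with $\nabla h\cdot a\le h$ on $K\times[-1,1]^M$, $h\ge0$ on $K'$, and $h\le-\gamma_0$ on $K_0$.*

*Proof.* Multiply $a$ by a smooth, compactly supported function of $\xi$ that equals one within distance one of $K$. This changes neither the hypothesis nor the conclusion. Now $\|a\|\le A$ for some $A\ge1$, and $a$ is Lipschitz in $\xi$, uniformly in $v$.

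Put $c=\min(1,\operatorname{dist}(\cdot,K))$ and $b=\min(1,\operatorname{dist}(\cdot,K'))$, so that $b\ge c$. For the solution from $\xi$ with input $v$, define
$$J(\xi,t,v)=\int_0^t\mathrm e^{-r}c(\xi(r))\,dr+\mathrm e^{-t}b(\xi(t)).$$

(i) We claim that $J\ge\gamma:=\mathrm e^{-T-1}\eta^2/(4A)$ for all $\xi\in K_0$, all $t\ge0$ and all $v$.

If the solution stays within $\eta$ of $K$ on $[0,\min(t,T)]$, the hypothesis gives $t<T$ and $J\ge \mathrm e^{-T}\eta$. Otherwise $c(\xi(r_0))\ge\eta$ for some $r_0\le\min(t,T)$. Then $b\ge c\ge\eta/2$ along the solution on $[r_0,r_0+\eta/(2A)]$. If $t$ lies in this interval, the terminal term of $J$ is at least $\gamma$. If not, the integral term is at least $\gamma$.

(ii) Choose $T'$ with $(1+A)\mathrm e^{-T'}\le\gamma/4$, and put
$$V(\xi)=\inf\{J(\xi,t,v):0\le t\le T',\ v\text{ an input}\}.$$
By Grönwall's inequality, $V$ is Lipschitz. It vanishes on $K'$, and $V\ge\gamma$ on $K_0$.

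For almost every $t\ge T'$ we have $|\partial_tJ|\le(1+A)\mathrm e^{-t}\le\gamma/4$. Hence $J(\xi,t,v)\ge V(\xi)-\gamma s/4$ whenever $s>0$ and $t\le T'+s$. Apply a constant input $v$ on $[0,s]$, and take the infimum over all continuations of length at most $T'$. This gives
$$V(\xi)-\frac{\gamma s}{4}\le\int_0^s\mathrm e^{-r}c(\xi(r))\,dr+\mathrm e^{-s}V(\xi(s)).$$
Let $s\downarrow0$. At every point where $V$ is differentiable, hence almost everywhere, we obtain
$$V-\nabla V\cdot a(\cdot,v)\le c+\gamma/4\qquad\text{for all }v\in[-1,1]^M.\tag{6}$$

(iii) Mollify $V$ at scale $\rho$. The gradient of $V$ is bounded, and $a$ and $c$ are Lipschitz. Therefore the mollified function is $O(\rho)$-close to $V$ and satisfies (6) everywhere up to $O(\rho)$, uniformly in $v$.

Polynomials are dense in $C^1$ of a cube containing $K\cup K_0$. So there is a polynomial $\tilde V$ with $|\tilde V-V|\le\gamma/4$ on that cube and $\tilde V-\nabla\tilde V\cdot a\le\gamma/2$ on $K\times[-1,1]^M$. Take $h=\gamma/2-\tilde V$ and $\gamma_0=\gamma/4$. ∎

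*Proof of Theorem 2.* We apply Lemma 3 with $K=X\times Z$, $K'=B\times Z$ and $K_0=\Phi(\mathcal{RA}^{\varepsilon,T})$. Choose $0<\eta\le\varepsilon/4$ so that the closed $\eta$-neighborhood of $Z$ lies in $2Z$. This is possible because $Z$ is convex and has $0$ in its interior.

Let $\phi\in\mathcal{RA}^{\varepsilon,T}$, and let $t^*\le T$ be the first nonnegative time at which $\operatorname{dist}(x^\phi(t^*),X)\ge\varepsilon$. On $[0,t^*]$, the trajectory $x^\phi$ lies in $D$ and has distance at least $\varepsilon$ from $B$.

Suppose that a solution $(x,z)$ from $\Phi(\phi)$ stays within $\eta$ of $K$ on $[0,t]$. By Lemma 2, $\|x-x^\phi\|\le\varepsilon/2$ on $[0,\min(t,t^*)]$. On this interval $\operatorname{dist}(x^\phi,X)\le3\varepsilon/4$, which forces $t<t^*\le T$. Moreover, $\operatorname{dist}(x(t),B)\ge\varepsilon/2\ge\eta$. This verifies the hypothesis of Lemma 3. ∎

### 3.2 Inner-approximating Reach-Avoid Set

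Theorem 2 shows that a good certificate exists. We now give a program whose solutions become good certificates, although it is not told $\varepsilon$, $T$ or any initial set.

For each compact semialgebraic set $A$ used below, fix once and for all a decomposition into pieces $\{g_1\ge0,\dots,g_l\ge0\}$. Include in each piece a redundant constraint of the form $\varrho-\|\cdot\|^2\ge0$. Write "$p\succeq_d0$ on $A$" if, for each piece,
$$p=\sigma_0+\sum_i\sigma_ig_i,$$
where the $\sigma_i$ are sums of squares and all summands have degree at most $2d$. This is a semidefinite constraint, and it implies $p\ge0$ on $A$. Putinar's theorem [18] states that if $p>0$ on $A$, then $p\succeq_d0$ on $A$ for all large $d$.

Fix a rational cube $\Omega\supseteq D\times Z$. The program $\mathrm{SDP}_{N,d}(X,B)$ is
$$
\begin{aligned}
\inf_{\deg h\le2d}\ \int_\Omega h\quad\text{subject to}\quad
&h-\nabla h\cdot a\succeq_d0&&\text{on }X\times Z\times[-1,1]^M,\\
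&h\succeq_d0&&\text{on }B\times Z,\\
&1+h\succeq_d0,\quad1\pm\partial_ih\succeq_d0&&\text{on }\Omega,\text{ for all }i.
\end{aligned}\tag{7}
$$
The polynomial $h=0$ is feasible, and the objective is bounded below. By a *solution* we mean a feasible $h$ whose value is within $1/d$ of the infimum. A solution with algebraic coefficients can be computed exactly, for instance by quantifier elimination.

The integral objective is borrowed from set approximation methods such as [19]. The gradient bounds will turn convergence in mean into uniform convergence.

**Theorem 3.** *Fix $N$. Let $h_d$ be any solution of $\mathrm{SDP}_{N,d}(X,B)$, and put $\mathcal{RA}_d=\{\phi\in\mathcal C:h_d(\Phi(\phi))<0\}$. Then $\mathcal{RA}_d\subseteq\mathcal{RA}(X,B)$ for every $d$. If $N\ge\Gamma_T/\varepsilon$, then for all sufficiently large $d$,*
$$\mathcal{RA}^{\varepsilon,T}\subseteq\mathcal{RA}_d\subseteq\mathcal{RA}(X,B).$$

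*Proof.* The upper inclusion is Theorem 1. Let $\mathcal A$ be the set of $C^1$ functions that satisfy the inequalities in (7) pointwise, and let $\mu=\inf_{g\in\mathcal A}\int_\Omega g$.

(i) We show that $\int_\Omega h_d\to\mu$. For $g\in\mathcal A$ and $0<\delta<1$, the function $(1-\delta)g+\delta$ satisfies every inequality with slack at least $\delta$. A polynomial close enough to it in $C^1(\Omega)$ satisfies them strictly. By Putinar's theorem, this polynomial is feasible for all large $d$. Hence $\limsup_d\int_\Omega h_d\le\mu$. The reverse bound holds because $h_d\in\mathcal A$.

(ii) We show that $\int_\Omega\min(g_1,g_2)\ge\mu$ for $g_1,g_2\in\mathcal A$. For $\delta>0$ put
$$s=\sqrt{(g_1-g_2)^2+\delta^2},\qquad g_\delta=\frac{g_1+g_2+\delta-s}{2},\qquad\alpha=\frac12\Big(1-\frac{g_1-g_2}{s}\Big)\in[0,1].$$
Direct calculation gives
$$\nabla g_\delta=\alpha\nabla g_1+(1-\alpha)\nabla g_2,\qquad g_\delta-\alpha g_1-(1-\alpha)g_2=\frac{\delta-\delta^2/s}{2}\ge0.$$
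These identities imply $g_\delta\in\mathcal A$. As $\delta\to0$, the function $g_\delta$ tends uniformly to $\min(g_1,g_2)$, which proves the claim.

(iii) A small positive multiple $g$ of the polynomial in Theorem 2 belongs to $\mathcal A$. It satisfies $g\le-\gamma_1$ on $\Phi(\mathcal{RA}^{\varepsilon,T})\subseteq\Omega$ for some $\gamma_1>0$. By (i) and (ii),
$$\int_\Omega(h_d-g)_+=\int_\Omega h_d-\int_\Omega\min(h_d,g)\le\int_\Omega h_d-\mu\longrightarrow0.$$
The nonnegative functions $(h_d-g)_+$ have a common Lipschitz constant on the cube $\Omega$. They therefore tend to zero uniformly. For large $d$ we get $h_d\le g+\gamma_1/2<0$ on $\Phi(\mathcal{RA}^{\varepsilon,T})$. ∎

## 4 Constructing Ranked Exit Sets

We return to a dHA satisfying Assumption 1. When resets depend on the state, an execution may have to traverse a cycle repeatedly, so we cannot delete cycles as in [1]. Instead we enlarge, round by round, the set of points through which a mode may be left. The round in which a point is added serves as its rank. This follows the backward fixed-point pattern of hybrid controller synthesis [20].

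Put $X_q=\mathit{Dom}(q)\setminus\mathcal T_q^\circ$. To an *exit set* $E_{q,j}$, semialgebraic and relatively open in $\mathit{Dom}(q)$, associate the compact semialgebraic set
$$B_{q,j}=X_q\cap\Big[\big(\mathit{Dom}(q)\setminus\mathcal S_q^\circ\big)\cup\big(\partial \mathit{Dom}(q)\setminus E_{q,j}\big)\Big].\tag{8}$$

Each mode $q$ keeps a finite list $\mathcal L_q$ of polynomial moment RABFs. For each $H\in\mathcal L_q$, compute from its coefficients a rational Lipschitz constant $L_H$ on $C([-\tau_q,0],D)$. A listed tube $\mathcal V$, with center $\psi$ and radius $\rho$, is *accepted in $q$* if
$$H(\psi)+L_H\,\rho<0\quad\text{for some }H\in\mathcal L_q.$$
This test is decidable. The center $\psi$ takes values in $D$, because $\mathcal V$ meets $\mathcal C_q$ and $\rho\le1$. Hence:

- (A1) If $\mathcal V$ is accepted through $H$, then $H<0$ on $\mathcal V\cap\mathcal C_q$.
- (A2) If $H\in\mathcal L_q$, $\phi\in\mathcal V\cap\mathcal C_q$ and $H(\phi)+2L_H\rho<0$, then $\mathcal V$ is accepted.

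**Algorithm 1 (Reset Controller Synthesis).** Start with $\mathcal L_q=W_{q,0}=E_{q,0}=\emptyset$ for all $q$. In round $j=1,2,\dots$, do the following.

1. For all $q$, all $0\le i<j$ and all $1\le N\le j$, compute a solution of $\mathrm{SDP}_{N,j}(X_q,B_{q,i})$ for the DDE of mode $q$. Add the resulting functional to $\mathcal L_q$.
2. Set $W_{q,j}=\{\phi\in\mathcal C_q:H(\phi)<0\text{ for some }H\in\mathcal L_q\}$.
3. Set $E_{q,j}=E_{q,j-1}$. For each edge $e=(q,q')$, run its listing algorithm for $j$ steps. For each listed pair $(U,\mathcal V)$ with $\mathcal V$ accepted in $q'$, add $U\cap G(e)^\circ$ to $E_{q,j}$.
4. Run the listing algorithm of each $\mathit{Init}(q)$ for $j$ steps. If a listed tube is accepted in $q$, report success and output the controller (9) of Sect. 5.

One may stop at the first success, or continue in order to enlarge the initial set. The sets $W_{q,j}$ and $E_{q,j}$ increase with $j$, and the sets $B_{q,j}$ decrease. Put
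$$W_q=\bigcup_jW_{q,j},\qquad E_q=\bigcup_jE_{q,j},\qquad B_q=\bigcap_jB_{q,j}.$$
Then $B_q$ is given by (8) with $E_q$ in place of $E_{q,j}$.

**Lemma 4.** *For every mode $q$ and every $j\ge1$:*

1. *$W_{q,j}\subseteq\mathcal{RA}(X_q,B_{q,j-1})$.*
2. *If $x\in E_{q,j}\setminus E_{q,j-1}$, then some edge $e=(q,q')$ has $x\in G(e)^\circ$ and $R(e,x)\cap W_{q',j}\ne\emptyset$.*
3. *$\mathcal{RA}(X_q,B_q)\subseteq W_q$.*
4. *If $e=(q,q')$, $x\in G(e)^\circ$ and $R(e,x)\cap W_{q'}\neq\emptyset$, then $x\in E_q$.*

*Proof.* Item 1 follows from Theorem 1, since $B_{q,j-1}\subseteq B_{q,i}$ for $i<j$. Item 2 follows from step 3, Assumption 1(b) and (A1).

For item 3, let $\phi\in\mathcal{RA}(X_q,B_q)$, with witness time $t$. The compact set $x^\phi([0,t])$ misses the intersection of the decreasing compact sets $B_{q,i}$, so it misses one of them. For that $i$, the history $\phi$ lies in some set $\mathcal{RA}^{\varepsilon,T}$ of the pair $(X_q,B_{q,i})$. Fix $N\ge\Gamma_T/\varepsilon$. Step 1 solves $\mathrm{SDP}_{N,j}(X_q,B_{q,i})$ for all large $j$, so Theorem 3 gives $\phi\in W_q$.

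For item 4, take $\psi\in R(e,x)$ and a functional $H$, eventually in $\mathcal L_{q'}$, with $H(\psi)<0$. By Assumption 1(b), some listed pair has $x\in U$, $\psi\in\mathcal V$ and a radius small enough for (A2). Step 3 eventually processes this pair and adds $x$. ∎

## 5 Reset Controller Synthesis

The controller of round $j$ enables jumps only on the boundary of a domain. From a point of rank $k$, it resets into a history certified by round $k$. For $e=(q,q')$, set
$$
\begin{aligned}
\mathit{Init}^j(q)&=\mathit{Init}(q)\cap W_{q,j},\\
R^j(e,x)&=\begin{cases}R(e,x)\cap W_{q',k},&x\in\partial \mathit{Dom}(q)\cap G(e)^\circ\cap(E_{q,k}\setminus E_{q,k-1}),\ 1\le k\le j,\\ \emptyset,&\text{otherwise.}\end{cases}
\end{aligned}\tag{9}
$$

**Theorem 4 (Correctness).** *Under Assumption 1, Algorithm 1 has the following properties.*

- ***Soundness.*** *For every $j$, each $(q,\phi)$ with $\phi\in \mathit{Init}^j(q)$ is strictly winning under $R^j$, and reaches the target after fewer than $j$ jumps.*
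- ***Maximality.*** *If $(\mathit{Init}^r,R^r)$ is any strict solution, then $\mathit{Init}^r(q)\subseteq\bigcup_j\mathit{Init}^j(q)$ for all $q$. Every compact subset of $\mathit{Init}^r(q)$ lies in a single $\mathit{Init}^j(q)$.*
- ***Completeness.*** *The algorithm reports success after finitely many rounds if and only if a strict solution exists. Every controller it outputs is a strict solution.*

*Proof.* **Soundness.** Fix $j$. We prove the following by induction on $i\le j$. If $\phi\in W_{q,i}$ and $\phi(0)\in \mathit{Dom}(q)$, then $(q,\phi)$ is strictly winning under $R^j$ with fewer than $i$ jumps. The case $i=0$ is vacuous.

Let $i\ge1$. By Lemma 4(1), there is $t^*$ with $x^\phi(t^*)\notin X_q$ and $x^\phi([0,t^*])\cap B_{q,i-1}=\emptyset$. By (8), every $x\in X_q\setminus B_{q,i-1}$ satisfies (S1). If such an $x$ lies on $\partial \mathit{Dom}(q)$, then $x\in E_{q,i-1}$, so (S2) holds by Lemma 4(2) and (9).

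Consider a maximal execution from $(q,\phi)$. If its first flow meets $\mathcal T_q^\circ$ by time $t^*$, we have the required prefix. Otherwise the flow ends before $t^*$, because $\mathit{Dom}(q)\setminus X_q=\mathcal T_q^\circ$. Its endpoint $x$ lies in $X_q\setminus B_{q,i-1}$.

The execution cannot stop at $x$. At an interior point of the domain the flow can continue, and at a boundary point (S2) provides a jump. So the execution jumps. By (9) we have $x\in\partial \mathit{Dom}(q)$, and hence $x\in E_{q,i-1}$. The new history therefore lies in $W_{q',k}$ for some $k\le i-1$. The induction hypothesis applies to the rest of the execution.

**Maximality.** Suppose that $(q,\phi)$ is strictly winning under some $R^r\subseteq R$, but $\phi\notin W_q$. We construct a maximal execution from $(q,\phi)$ that meets none of the sets $\mathcal T_p^\circ$, which is a contradiction.

Assume that the execution built so far has avoided these sets and has just arrived at $(p,\psi)$ with $\psi\notin W_p$. By Lemma 4(3), $\psi\notin\mathcal{RA}(X_p,B_p)$. In particular, $\psi(0)\in X_p$. If $x^\psi$ stays in $X_p$ forever, we follow it forever, and the construction is finished.

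Otherwise let $t_0=\inf\{t\ge0:x^\psi(t)\notin X_p\}$. The piece $x^\psi([0,t_0])\subseteq X_p$ must meet $B_p$. If it did not, a slightly longer piece would show that $\psi\in\mathcal{RA}(X_p,B_p)$. Follow the flow up to a point $x\in B_p$ on this piece.

The resulting execution has not met the interior of a target, and it extends to a maximal one. Since $(q,\phi)$ is strictly winning, the state $(p,x)$ satisfies (S1) and (S2). By (S1) and (8), $x\in\partial \mathit{Dom}(p)\setminus E_p$. By (S2), there are an edge $e=(p,p')$ with $x\in G(e)^\circ$ and a history $\psi'\in R^r(e,x)\subseteq R(e,x)$. Since $x\notin E_p$, Lemma 4(4) gives $\psi'\notin W_{p'}$. We jump to $(p',\psi')$ and repeat.

The construction produces either a final infinite flow or infinitely many jumps. In both cases the execution is maximal and avoids every $\mathcal T_p^\circ$. This contradiction proves $\mathit{Init}^r(q)\subseteq \mathit{Init}(q)\cap W_q$. The claim about compact subsets follows because the sets $W_{q,j}$ are increasing and open in $\mathcal C_q$.

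**Completeness.** If success is reported in round $j$, then some $\mathit{Init}^j(q)$ is nonempty, by Assumption 1(b) and (A1). By soundness, (9) is a strict solution. Conversely, if a strict solution exists, maximality gives some $\phi\in \mathit{Init}(q)\cap W_q$. By Assumption 1(b) and (A2), a listed tube containing $\phi$ is eventually accepted. ∎

In particular, Algorithm 1 succeeds on Example 1, which no RABF in the sense of [1] can certify.

## 6 Case Studies on Optimality

We analyze two families of instances. They show that the order $1/\varepsilon$ in Theorems 2 and 3, and the strictness in Theorem 4, are not artifacts of our method.

### 6.1 A Linear System Requiring Many Measurements

Consider
$$\dot x_1=1,\qquad\dot x_2(t)=x_3(t-1),\qquad\dot x_3=0,$$
with $\mathcal S=[-2,2]^3\subseteq D_0$ and $\mathcal T=\mathcal S\cap\{x_1\ge1\}$. Thus $X=[-2,1]\times[-2,2]^2$ and $B=X\cap\partial\mathcal S$.

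Here $m(y)$ is proportional to $(1,y_3)$. So our certificates use $O(1/\varepsilon)$ linear functionals of the history to cover $\mathcal{RA}^{\varepsilon,2}$. The matching lower bound uses the standard kernel argument from the theory of widths [21].

**Theorem 5.** *For this system, let $\Lambda:C([-1,0],\mathbb R^3)\to\mathbb R^k$ be linear and let $0<\varepsilon\le1$. Suppose that $\mathcal{RA}^{\varepsilon,2}\subseteq\mathcal W\subseteq\mathcal{RA}(X,B)$, and that membership of $\phi\in\mathcal C$ in $\mathcal W$ depends only on $(\phi(0),\Lambda\phi)$. Then $k>\frac1{\pi\varepsilon}-1$.*

*Proof.* The constant history $\phi_0=(0,2-\varepsilon,0)$ has trajectory $(t,2-\varepsilon,0)$, so $\phi_0\in\mathcal{RA}^{\varepsilon,2}$.

Divide $[-1,0]$ into $k+1$ equal intervals. Let $\beta_i(\theta)$ equal $\sin(2\pi(k+1)\theta)$ on the $i$-th interval and zero elsewhere. Some nonzero combination $\beta=\sum_ic_i\beta_i$ satisfies $\Lambda(0,0,\beta)=0$. Scale it so that $|c_i|\le1$ for all $i$ and $c_{i_0}=1$ for some $i_0$.

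The history $\phi=\phi_0+(0,0,\beta)$ takes values in $\mathcal S$ and has the same data as $\phi_0$. Hence $\phi\in\mathcal W$. For $t\le1$,
$$x_2^\phi(t)=2-\varepsilon+\int_{-1}^{t-1}\beta(\theta)\,d\theta.$$
When $t-1$ is the midpoint of the $i_0$-th interval, we have $t<1$, and this value is $2-\varepsilon+\frac1{\pi(k+1)}$. It must be less than $2$, since otherwise the trajectory touches $B$ before leaving $X$. ∎

### 6.2 Systems without Strictness

We use the following theorem of Laczkovich [22]. Consider the ring of functions on $\mathbb R$ generated by the integers, $r$, $\sin r^j$ and $\sin(r\sin r^j)$ for $j\ge1$. It is undecidable whether a given element $P$ of this ring takes a positive value.

The elements that take a positive value are recursively enumerable, by evaluation at rational points. Consequently, the elements with $P\le0$ on $\mathbb R$ are not recursively enumerable.

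**Theorem 6.** *No algorithm reports success on exactly those instances satisfying Assumption 1 that have a solution, strict or not. This holds already for one mode, no edges and $\tau=1$, with the dimension part of the input.*

*Proof.* From $P$ we construct an instance that has a solution if and only if $P\le0$ on $\mathbb R$. The initial history will act as an input that compresses the half-line into one unit of time.

*An auxiliary equation.* Let $Y(r)$ collect the functions $\sin r^j$, $\cos r^j$, $\sin(r\sin r^j)$ and $\cos(r\sin r^j)$ for $1\le j\le J$, where $J\ge1$ bounds the indices occurring in $P$. Then $|Y|_\infty\le1$, the vector $Y(0)$ is integral, and $Y'=\Psi(r,Y)$ for a polynomial map $\Psi$ with integer coefficients. Every generator of the ring is even or odd. Hence $P(\pm r)=p_\pm(r,Y(r))$ for integer polynomials $p_\pm$.

Let $\kappa=\deg_r\Psi+3$ and $r(c)=(1-c)/c$. For $c>0$ define
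$$Q(c,w)=-\frac{\kappa w}{c}+c^{\kappa-2}\,\Psi(r(c),c^{-\kappa}w),\qquad P_\pm(c,w)=p_\pm(r(c),c^{-\kappa}w).$$
With $c=1-t$, the function $w_*(t)=c^\kappa Y(r(c))$ is the unique solution on $[0,1)$ of
$$\dot w=Q(c,w),\qquad w(0)=Y(0).$$
Let $A$ be $\kappa$ plus the sum of the absolute values of the coefficients of $\Psi$. Since $0\le r(c)\le1/c$, we have $|\dot w_*|_\infty\le Ac$. Thus $w_*$ extends to a $C^1$ function on $[0,1]$.

*The instance.* Choose $L$ so that $c^LQ$ and $c^LP_\pm$ are polynomials. The state is $(c,w,u,y)$, and the dynamics are
$$\dot c=-1,\qquad\dot w=u(t-1),\qquad\dot u=0,\qquad\dot y=\|c^Lu(t-1)-c^LQ(c,w)\|^2.$$
The safe and target sets are
$$\mathcal S=\{0\le c\le1,\ |w|_\infty\le1,\ |u|_\infty\le A,\ y=0,\ c^LP_\pm\le0\},\qquad\mathcal T=\mathcal S\cap\{c=0\}.$$
The set $\mathit{Init}$ consists of all continuous histories with values in $\{c=1,\ w=Y(0),\ |u|_\infty\le A,\ y=0\}$. The domain is a ball $D_0$ that contains this set and $\mathcal S$ in its interior. Assumption 1 holds by Remark 1.

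*Correctness of the reduction.* If a solution exists, some trajectory from $\mathit{Init}$ stays in $\mathcal S$ on $[0,1)$. Then $y\equiv0$, so $\dot w=Q(c,w)$ on $[0,1)$, and therefore $w=w_*$. The constraints $c^LP_\pm\le0$ now give $P(\pm r)\le0$ for all $r\ge0$.

Conversely, suppose that $P\le0$ on $\mathbb R$. Choose the history with $u(\theta)=\dot w_*(\theta+1)$. Its trajectory has $w=w_*$ and $y=0$. It stays in $\mathcal S$ on $[0,1)$, and it reaches $\mathcal T$ at $t=1$ because $\mathcal S$ is closed. This single history is a solution.

An algorithm as in the statement would therefore enumerate the elements with $P\le0$, which is impossible. ∎

The proof also shows that, under Assumption 1, one cannot in general decide whether the exact reach-avoid set meets the initial set. So in this generality no algorithm can supply exact reach-avoid sets together with the emptiness tests that the method of [1] applies to them.

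## 7 Conclusion

We have shown that polynomial functionals of finitely many history moments are complete for strict reach-avoid analysis of polynomial DDEs on compact semialgebraic sets. The number of moments needed is of optimal order among linear measurements. Under Assumption 1, the resulting synthesis procedure finds a strict reset controller whenever one exists, and in the limit it admits every initial history of every such controller. No algorithm is complete for all non-strict instances.

The procedure runs forever when no strict solution exists. We give no bound on the degree $d$ or on the number of rounds, and we have not implemented the method. Degree bounds, and sparse versions of (7) suitable for computation, are natural next steps.
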